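\documentclass{amsart}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand\X{{\mathcal X}_n}
\newcommand\D{{\mathcal D}_n}
\newcommand\nb[1]{|{\mathcal N}(#1)|}
\newcommand\ws[1]{\left\|#1\right\|_{\mathrm{WS}}}
\newcommand\whp{\textbf{whp}}
\newcommand\vep{\varepsilon}

\begin{document}
\title[Spectra of geometric graphs by counting]{A counting proof that the
spectrum of a random geometric graph is concentrated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Join $n$ points of $[0,1]^d$ whenever they are within distance $r$. By
counting cells of diameter $r$, we show that the spectral measures of the
simple random walks on any two such graphs are within Wasserstein distance
$O_d((nr^d)^{-1/2})$ of each other, wherever the points lie. Rai's
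concentration inequality for random geometric graphs follows, without its
matching hypothesis. So does his equidistribution theorem for connected
random geometric graphs with $r\to0$, for bounded test functions that are
continuous at zero. The proof uses no matchings, Chernoff bounds or matrix
perturbation theory.
\end{abstract}
\maketitle

\section{Introduction}
Fix $d\ge1$. Given a set $S$ of $n$ points in $[0,1]^d$ and a radius $r>0$,
the geometric graph $G(S;r)$ has vertex set $S$, with $u\sim v$ when the
Euclidean distance from $u$ to $v$ is at most $r$. Loops may be included at
all vertices or omitted; our arguments cover both conventions. If they are
omitted, an isolated vertex still receives one, so that the neighbourhood
${\mathcal N}(u)$ is never empty. The simple random walk has transition
matrix
\[
P(S)_{uv}=\frac{[u\sim v]}{\nb{u}},
\]
where the brackets denote an indicator. We list its eigenvalues, which are
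real, as $\lambda_1(S)\ge\dots\ge\lambda_n(S)$, and call
$\mu(S):=\frac1n\sum_i\delta_{\lambda_i(S)}$ its spectral measure.

\citet{rai} compared two choices of $S$ at a common radius $r=r(n)$: a sample
$\X$ of $n$ independent uniform points, and the $n$-point grid $\D$ of mesh
$n^{-1/d}$. Put $a(n):=n\pi_dr(n)^d$, where $\pi_d$ is the volume of the unit
ball. We write \whp{} for ``with probability at least $1-n^{-c}$ for some
$c>0$''. Rai's main theorem consists of parts (ii) and (iii) below. Our point
is that they have a short deterministic explanation.

\begin{thm}\label{thm:main}
Let $C_d:=\bigl(8\pi_d(2\sqrt d)^d\bigr)^{1/2}$ and $c_d:=128/C_d^6$.
\begin{enumerate}
\item[(i)] For all $n$, all $r(n)>0$ and all $n$-point sets
$S,T\subset[0,1]^d$,
\[
\ws{\mu(S)-\mu(T)}\le\frac{C_d}{a(n)^{1/2}}.
\]
\item[(ii)] For all $n$, all $r(n)>0$ and all $t>0$,
\begin{multline}\label{eq:tail}
\mathbb P\left\{\ws{\mu(\X)-\mu(\D)}>\frac{t}{a(n)^{1/4}}\right\}
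\le\frac{16na(n)^{1/4}}{t}\\
\times\left[2\exp\left(-\frac12\left(\frac{t^4}{8t^4+4096}\right)^2a(n)\right)
+\exp\left(-c_d\frac{t^8}{512}a(n)\right)\right].
\end{multline}
\item[(iii)] Suppose that $r(n)\to0$ and that $G(\X;r(n))$ is connected \whp.
Then, for every realisation of the points, the spectra of $P(\X)$ and $P(\D)$
are asymptotically equidistributed with respect to bounded test functions
that are continuous at $0$.
\end{enumerate}
\end{thm}

Here the \textbf{Wasserstein distance} $\ws{\mu-\nu}$ is the supremum of
$|\int f\,d\mu-\int f\,d\nu|$ over $1$-Lipschitz functions $f$. The
assumptions in (iii) are among Rai's standing assumptions. For (ii) he also
requires the bottleneck matching distance between $\X$ and $\D$ to be
$o(r(n))$, which we do not need.

\subsection{Related work}
\citet{rai} matches the random points to the grid, and uses Chernoff bounds to
show that the two transition matrices are close in Hilbert--Schmidt norm. He
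then passes from matrices to spectra by a perturbation inequality and a
discretisation of the Lipschitz functions. The closest later work is that of
\citet{hca19,hca22}. They extend the comparison with the grid, on the torus,
to the full connectivity regime, again through the Hilbert--Schmidt norm of a
difference of matrices. They also identify the limit as a point mass, using
explicit formulae for the grid eigenvalues. The degeneracy of the limit is
therefore not new. For fixed $r$ and the maximum norm, the outlying
eigenvalues are studied by \citet{aabr}.

We never compare the two matrices. We show instead that each spectrum is
close to zero, by combining two known observations. The first expresses the
sum of the squared eigenvalues through the degrees. In spectral graph theory
this sum is twice the Randi\'c index $R_{-1}$, and \citet{cfk} use it to bound
$\sum_i|\lambda_i|$. The second is that a clique contributes a bounded amount
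to the sum of the reciprocal degrees. This is an easy relative of the bound of
\citet{caro} and \citet{wei} on the independence number, and the same covering
argument is standard in kernel regression \citep[Chapter~5]{gkkw}. Our
contribution is to notice that together they give all of
Theorem~\ref{thm:main}. Both are proved below.

\section{Proof of the main theorem}
We call the two spectra \textbf{asymptotically equidistributed} if
\begin{equation}\label{eq:equi}
\frac1n\sum_{i=1}^nf(\lambda_i(\X))-\frac1n\sum_{i=1}^nf(\lambda_i(\D))
\longrightarrow0
\end{equation}
for every bounded $f:[-1,1]\to\mathbb R$ that is continuous at $0$. Rai's
definition mentions arbitrary $f\in L^1$, but his proof tests Lipschitz
functions, and his Section~3 identifies the notion with
$\ws{\mu(\X)-\mu(\D)}\to0$. Our class contains all continuous functions, and
so covers that meaning. For arbitrary integrable $f$ the statement is false,
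as the appendix shows.

Everything rests on the following estimate.

\begin{lem}\label{lem:cells}
For every $n$-point set $S\subset[0,1]^d$, the eigenvalues of $P(S)$ lie in
$[-1,1]$. If $r(n)\le\sqrt d$, then
\[
\frac1n\sum_{i=1}^n\lambda_i(S)^2\le\frac{C_d^2}{4a(n)}.
\]
\end{lem}
\begin{proof}
The matrix $P=P(S)$ is stochastic. Conjugating it by the diagonal matrix with
entries $\nb{u}^{1/2}$ makes it symmetric. Hence its eigenvalues lie in
$[-1,1]$. Since $2P_{uv}P_{vu}\le P_{uv}^2+P_{vu}^2$,
\[
\sum_i\lambda_i(S)^2=\mathsf{Tr}(P^2)=\sum_{u,v}P_{uv}P_{vu}
\le\sum_{u,v}P_{uv}^2=\sum_u\frac1{\nb{u}}.
\]
Partition $[0,1]^d$ into $\lceil\sqrt d/r\rceil^d\le(2\sqrt d/r)^d$ cubical
cells of diameter at most $r$. If a cell contains $k\ge1$ points of $S$, each
of them has at least $\max(k-1,1)\ge k/2$ neighbours. The cell therefore
contributes at most $2$ to the last sum. So that sum is at most
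$2(2\sqrt d/r)^d=nC_d^2/(4a(n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $a=a(n)$.

(i) If $r(n)>\sqrt d$, both graphs are complete and their spectra coincide.
Otherwise, Lemma~\ref{lem:cells} and $(x-y)^2\le2x^2+2y^2$ give
\begin{equation}\label{eq:hw}
\frac1n\sum_i|\lambda_i(S)-\lambda_i(T)|^2\le\frac{C_d^2}{a}.
\end{equation}
For $1$-Lipschitz $f$, the integrals against $\mu(S)$ and $\mu(T)$ differ by
at most $\frac1n\sum_i|\lambda_i(S)-\lambda_i(T)|$. By Cauchy--Schwarz and
\eqref{eq:hw}, this is at most $C_d/\sqrt a$.

(ii) Put $s:=t/a^{1/4}$. The distance in \eqref{eq:tail} never exceeds $2$,
as both measures live on $[-1,1]$, and by (i) it never exceeds $C_d/\sqrt a$.
So the left side of \eqref{eq:tail} is zero unless $s<2$ and $s^2a<C_d^2$. In
that case
\begin{equation}\label{eq:small}
t^8a=s^2(s^2a)^3<4C_d^6=512/c_d,
\end{equation}
and the right side of \eqref{eq:tail} is at least $(16n/s)e^{-1}>8/e>1$.

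(iii) First, $a(n)\to\infty$. Indeed, if $a(n)\le A$ along a subsequence, then
for large $n$ in it the first sample point is farther than $r(n)$ from all
the others with probability at least $(1-A/n)^{n-1}\to e^{-A}$. This
contradicts connectivity \whp.

Now let $f$ be bounded and continuous at $0$, and let $\vep>0$. There is an
$L$ such that $|f(x)-f(0)|\le\vep+Lx^2$ on $[-1,1]$. Once $r(n)\le\sqrt d$,
Lemma~\ref{lem:cells} gives, for every $n$-point set $S$,
\begin{equation}\label{eq:dirac}
\frac1n\sum_i|f(\lambda_i(S))-f(0)|\le\vep+\frac{LC_d^2}{4a(n)}.
\end{equation}
Thus both averages in \eqref{eq:equi} tend to $f(0)$.
\end{proof}

\section{Discussion and open problems}
The small value of $c_d$ serves only to make \eqref{eq:tail} valid for every
$n$. When \eqref{eq:small} holds, the first exponential in \eqref{eq:tail} is
at least $\exp(-C_d^6/2^{23})$. So for $n\ge\exp(C_d^6/2^{23})$ the inequality
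remains true with the second exponential deleted, and hence with any value of
$c_d$.

\citet[Section~3]{rai} asks for a Wielandt--Hoffman type bound on the mean
squared difference of the ordered eigenvalues, with exponential tails.
Inequality \eqref{eq:hw} is such a bound, and it has no exceptional event. He
also conjectures that
\[
\frac1n\sum_{i=1}^n|f(\lambda_i(\X))-f(\lambda_i(\D))|^2\longrightarrow0
\qquad\text{for all continuous }f.
\]
Under the assumptions of Theorem~\ref{thm:main}(iii) this holds for every
realisation. It follows from \eqref{eq:dirac} and the inequality
\[
|f(x)-f(y)|^2\le2\sup|f|\,\bigl(|f(x)-f(0)|+|f(y)-f(0)|\bigr).
\]

The proof also shows that Theorem~\ref{thm:main} expresses no special
resemblance between the random graph and the grid: any $n$ points could
replace $\D$. We leave open the exact order of $\ws{\mu(\X)-\mu(\D)}$, and how
the two spectra compare after they are magnified around zero.

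\appendix
\section{Integrable test functions}
The following example is not used in the proof. It shows that some
restriction on $f$ in \eqref{eq:equi} is necessary. Its radius is well above
the connectivity threshold, so the assumptions of
Theorem~\ref{thm:main}(iii) are met.

\begin{prop}
Let $d=1$ and $r(n)=n^{-2/3}$. Under either convention on loops, there is a
countable set $F\subset[-1,1]$ such that $\mu(\X)(F)-\mu(\D)(F)$ does not tend
to $0$ in probability.
\end{prop}
\begin{proof}
On the grid, the eigenvalue equation determines an eigenvector from its first
$\lfloor nr\rfloor$ coordinates. As $P(\D)$ is diagonalisable, every atom of
$\mu(\D)$ has mass at most $r=n^{-2/3}$.

Call $x\in\X$ good if $(x,x+1/n]$ contains exactly one sample point $y$, while
$[x-r,x-r+1/n]$ and $[x+r,x+r+1/n]$ contain none. For large $n$, a sample
point is good with probability at least $(1-1/n)^2(1-3/n)^{n-2}\to e^{-3}$. If
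$x$ is good, the same sample points lie within distance $r$ of $x$ and of $y$.
The difference $e_x-e_y$ of coordinate vectors is then an eigenvector of
$P(\X)$, with eigenvalue $0$ if there are loops and $-1/\nb{x}$ if not. These
vectors are linearly independent, because $y$ is the successor of $x$.

With loops, take $F=\{0\}$. Without loops, put
\[
F_n:=\{-1/j:\ j\in\mathbb Z,\ n^{1/3}/2\le j\le3n^{1/3}\}.
\]
By the Chernoff bound and a union bound, all degrees lie in
$[n^{1/3}/2,3n^{1/3}]$ with probability tending to $1$. Hence
$\liminf\mathbb E\,\mu(\X)(F_n)\ge e^{-3}$. The sets $F_n$ shrink to $0$
without containing it, so we may choose $n_1<n_2<\cdots$ such that $F_{n_j}$
misses the spectrum of $P({\mathcal D}_{n_i})$ whenever $i<j$. Take
$F=\bigcup_jF_{n_j}$. This set contains at most $3n_i^{1/3}$ distinct
eigenvalues of $P({\mathcal D}_{n_i})$, so
$\mu({\mathcal D}_{n_i})(F)\le3n_i^{-1/3}\to0$.

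In both cases, the bounded random variable $\mu(\X)(F)-\mu(\D)(F)$ has
expectation at least $e^{-3}-o(1)$ along a subsequence.
\end{proof}

\begin{thebibliography}{9}
\bibitem[Adhikari et~al.(2022)]{aabr}
K.~Adhikari, R.~J. Adler, O.~Bobrowski and R.~Rosenthal.
On the spectrum of dense random geometric graphs.
\emph{Annals of Applied Probability}, 32(3):1734--1773, 2022.

\bibitem[Caro(1979)]{caro}
Y.~Caro. New results on the independence number.
Technical report, Tel Aviv University, 1979.

\bibitem[Cavers et~al.(2010)]{cfk}
M.~Cavers, S.~Fallat and S.~Kirkland.
On the normalized Laplacian energy and general Randi\'c index $R_{-1}$ of
graphs. \emph{Linear Algebra and its Applications}, 433(1):172--190, 2010.

\bibitem[Gy\"orfi et~al.(2002)]{gkkw}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}.
Springer, 2002.

\bibitem[Hamidouche et~al.(2019)]{hca19}
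M.~Hamidouche, L.~Cottatellucci and K.~Avrachenkov.
Spectral bounds of the regularized normalized Laplacian for random geometric
graphs. arXiv:1910.08873, 2019.

\bibitem[Hamidouche et~al.(2022)]{hca22}
M.~Hamidouche, L.~Cottatellucci and K.~Avrachenkov.
On the normalized Laplacian spectra of random geometric graphs.
\emph{Journal of Theoretical Probability}, published online 2022.
doi:10.1007/s10959-022-01158-0.

\bibitem[Rai(2004)]{rai}
S.~Rai. The spectrum of a random geometric graph is concentrated.
arXiv:math/0408103, 2004. Published in \emph{Journal of Theoretical
Probability}, 20(2):119--132, 2007. We refer to the arXiv version.

\bibitem[Wei(1981)]{wei}
V.~K. Wei. A lower bound on the stability number of a simple graph.
Technical memorandum, Bell Laboratories, 1981.
\end{thebibliography}
\end{document}
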